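# A Logarithmic Descent Inequality for DC Functions and a Line-Search-Free Method for Obstacle MPECs in Function Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected subgradient method for a difference of two convex functions on a Hilbert space, both bounded on bounded sets, with differences of subgradients as directions. Suppose that the iterates are bounded and that the steps $\tau_k\downarrow0$ satisfy $\sum\tau_k=\infty$ and $\sum\tau_k/\log^2\tau_k<\infty$, as harmonic steps do. We prove that the objective values converge and that every accumulation point is critical. No Sard property, definability or weak convexity is assumed. The exponent $2$ cannot be increased, and the worst-case dimension-free stationarity residual after $K$ equal steps is of order $1/\log K$.

We apply this to tracking-type optimal control of the obstacle problem in at most three space dimensions. With harmonic steps, one state solve and one adjoint solve per iteration produce a relatively compact sequence whose accumulation points are all C-stationary. No assumption on the active sets is needed. In contrast, the adjoint direction combined with an Armijo line search can converge to a nonstationary point.

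**Key words.** elliptic MPEC, obstacle problem, implicit programming, subgradient method, DC function, C-stationarity

**AMS subject classifications.** 49J52, 49K21, 49M05, 65K10, 90C26, 90C33

## 1 Introduction

Implicit programming treats a mathematical program with equilibrium constraints (MPEC) by eliminating the state and minimizing the resulting nonsmooth function $\mathcal J$ of the control. The standard example in function space is

$$
\begin{aligned}
&\min\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|^2\quad\text{over }(u,y,\lambda)\in U\times H_0^1(\Omega)\times L^2(\Omega),\\
&\text{s.t. } Ay-\lambda=Bu+f,\quad y\ge0,\quad\lambda\ge0,\quad(\lambda,y)_{L^2}=0.
\end{aligned}\tag{1}
$$

Hintermüller and Surowiec [14] proposed to solve (1), without control constraints, using neither a bundle nor a regularization of the obstacle problem. They compute one adjoint state $p$ and perform an Armijo line search along $B^*p-\alpha u$, possibly after preconditioning. Their analysis leaves three difficulties.

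- The convergence theorem [14, Theorem 3.19] assumes that the accepted steps stay away from zero.
- It needs structural conditions on the active sets and on the approximate derivatives [14, (18), (23)].
- If the steps collapse, the safeguarded method [14, Algorithm 4] falls back on solving regularized control problems.

We show that the first difficulty is real, and that all three disappear when the line search is removed. For example, without control constraints one may simply set

$$
u_{k+1}=\frac1{\alpha(k+1)}\sum_{i=0}^kB^*p_i,\tag{2}
$$

where $p_i$ is the adjoint state on the inactive set of $u_i$. For all data in the setting of Section 3.1, the values $\mathcal J(u_k)$ converge, the iterates are relatively compact, and all accumulation points are C-stationary.

Iteration (2) is a subgradient method with harmonic steps. By the pointwise convexity of the state, which goes back to Mignot [20], $\mathcal J$ is a difference of convex functions (DC). The existing theory of the subgradient method does not cover this class.

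For weakly convex functions there are dimension-free rates [8], but $\mathcal J$ may have concave kinks. For broader classes in $\mathbb R^n$, criticality of all accumulation points is proved under a Sard-type hypothesis on the critical values, which is usually verified through definability [3, 4, 9, 10]. Without it, the *essential* accumulation points are critical for path differentiable functions [5], but other accumulation points need not be, and the values may oscillate [22]. For general Lipschitz functions, deterministic first-order methods admit no dimension-free complexity bound [15].

Other methods have convergence guarantees but do more work per step. They include penalty methods [13, 24], bundle methods in Hilbert space [12], a finite-dimensional trust-region method [6], DC algorithms with convex subproblems [16], and the Goldstein-type method of [18].

Our main tool is a substitute for the descent lemma of smooth optimization. Let $\mathcal J=\varphi-\psi$ with $L$-Lipschitz convex parts. Then $m\ge30$ unconstrained subgradient steps with step size $\tau$ satisfy

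$$
\mathcal J(u_m)-\mathcal J(u_0)\le-\frac{\|u_m-u_0\|^2}{16\,m\tau}+C\,\frac{L^2m\tau}{\log^2m},
$$

with an absolute constant $C$. The last term is optimal up to the constant. It leads to the step size condition $\sum\tau_k/\log^2\tau_k<\infty$. The usual condition $\sum\tau_k^2<\infty$ turns out to be insufficient for DC functions on Hilbert space. To our knowledge, this is the first result showing that all accumulation points of the subgradient method are critical for general DC functions.

Section 2 proves the inequality and the abstract convergence results. Section 3 applies them to (1). Section 4 contains the counterexample for the line search and the sharpness results.

## 2 A General Framework and a Descent Inequality

Let $H$ be a real Hilbert space. Let $U\subset H$ be nonempty, closed and convex, with projection $P_U$ and normal cone $N_U$. Consider

$$
\min\ \mathcal J(u):=\varphi(u)-\psi(u)\quad\text{over }u\in U,\tag{3}
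$$

where $\varphi,\psi:H\to\mathbb R$ are convex and bounded on bounded sets. We write $g\in\partial_\varepsilon\varphi(u)$ if $\varphi(z)\ge\varphi(u)+(g,z-u)-\varepsilon$ for all $z\in H$.

A point $u\in U$ is *critical* if $0\in\partial\varphi(u)-\partial\psi(u)+N_U(u)$. It is *Clarke stationary* if $0\in\partial^\circ\mathcal J(u)+N_U(u)$, where $\partial^\circ$ is the generalized gradient [7].

**Algorithm 1** Subgradient Method

**Input:** $u_0\in U$; steps $\tau_k>0$; tolerances $\varepsilon_k\ge0$. For $k=0,1,\dots$:

1. Choose $g_k\in\partial_{\varepsilon_k}\varphi(u_k)$ and $h_k\in\partial_{\varepsilon_k}\psi(u_k)$. Set $v_k=g_k-h_k$.
2. Set $u_{k+1}=P_U\big(u_k-\tau_k(v_k+\xi_k)\big)$.

The vectors $\xi_k$ represent errors or noise. A run is *exact* if all $\varepsilon_k$ and $\xi_k$ vanish. Only $v_k$ has to be computed. Since $\partial^\circ\mathcal J\subset\partial\varphi-\partial\psi$, every Clarke subgradient is an admissible direction.

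We formulate the descent inequality in continuous time.

**Theorem 2.1 (Logarithmic Descent Inequality).** *Let $L,\eta>0$ and $T\ge e^2\eta$. Let $g,h:[0,T]\to H$ and $\Phi,\Psi:[0,T]\to\mathbb R$ be step functions with $\|g\|,\|h\|\le L$. Put $x(t)=x(0)-\int_0^t(g-h)$. Suppose that, for all $t,t'\in[0,T]$,*

$$
\begin{aligned}
\Phi(t')&\ge\Phi(t)+(g(t),x(t')-x(t))-L^2\eta,\\
\Psi(t')&\ge\Psi(t)+(h(t),x(t')-x(t))-L^2\eta.
\end{aligned}\tag{4}
$$

*Then $F=\Phi-\Psi$ satisfies*

$$
F(T)-F(0)\le-\frac{\|x(T)-x(0)\|^2}{16\,T}+\frac{620\,L^2T}{\log^2(T/\eta)}.\tag{5}
$$

The proof averages subgradient inequalities over time lags and then passes to the frequency domain. This device is familiar from the multipliers of Zames and Falb [27]; see also [19]. Here we treat the two convex parts in opposite time directions, and spread the lags over many scales with a linearly increasing weight.

*Proof.* Extend $x,\Phi,\Psi$ to $\mathbb R$ by their endpoint values. Extend $g,h$ by zero, and put $v=g-h$. The curve $x$ is $2L$-Lipschitz, so (4) gives

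$$
|\Phi(t)-\Phi(t')|,\ |\Psi(t)-\Psi(t')|\le L^2(2|t-t'|+\eta).\tag{6}
$$

*Step 1: one lag.* For $s>0$, (6) implies

$$
\begin{aligned}
\frac1s\int_0^T\big(\Phi(t)-\Phi(t-s)\big)dt&=\frac1s\int_{T-s}^T\Phi-\Phi(0)\ge\Phi(T)-\Phi(0)-L^2(s+\eta),\\
\frac1s\int_0^T\big(\Psi(t+s)-\Psi(t)\big)dt&=\Psi(T)-\frac1s\int_0^s\Psi\le\Psi(T)-\Psi(0)+L^2(s+\eta).
\end{aligned}
$$

Use (4) with $t'=t-s$ for $\Phi$ and with $t'=t+s$ for $\Psi$. This gives

$$
\begin{aligned}
F(T)-F(0)\le{}&\frac1s\int_0^T\Big[(g(t),x(t)-x(t-s))-(h(t),x(t+s)-x(t))\Big]dt\\
&+2L^2\Big(s+\eta+\frac{\eta T}s\Big).
\end{aligned}\tag{7}
$$

*Step 2: one scale.* For $\sigma>0$, define an operator on $L^2(\mathbb R;H)$ by

$$
(E_\sigma v)(t)=\sigma^{-1}\int_0^\infty e^{-s/\sigma}v(t-s)\,ds.
$$

Average (7) with the probability density $\sigma^{-2}se^{-s/\sigma}$. The means of $s$ and $1/s$ are $2\sigma$ and $1/\sigma$. By Fubini's theorem, the integral term becomes

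$$
-\langle g,E_\sigma v\rangle+\langle h,E_\sigma^*v\rangle=-\langle v,E_\sigma v\rangle-\langle h,(E_\sigma-E_\sigma^*)v\rangle,
$$

where the brackets denote the inner product of $L^2(\mathbb R;H)$. The Fourier multiplier of $E_\sigma$ is $(1+\mathrm i\sigma\omega)^{-1}$. With the unitary Fourier transform, Plancherel's theorem yields

$$
F(T)-F(0)\le\int_{\mathbb R}\frac{-\|\hat v\|^2+2\sigma|\omega|\,\|\hat h\|\,\|\hat v\|}{1+\sigma^2\omega^2}\,d\omega+2L^2\Big(2\sigma+\eta+\frac{\eta T}\sigma\Big).\tag{8}
$$

*Step 3: many scales.* Put $N=\frac12\log(T/\eta)\ge1$. Take $\sigma=\eta e^z$ and average (8) over $z\in[0,N]$ with density $2z/N^2$.

We have $\sigma\le Te^{-N}\le T/N^2$ and $\eta\le T/(eN^2)$. The mean of $\eta/\sigma$ is at most $2/N^2$. Hence

$$
F(T)-F(0)\le\int_{\mathbb R}\big(-m_1\|\hat v\|^2+2m_2\|\hat h\|\|\hat v\|\big)d\omega+\frac{9L^2T}{N^2},\tag{9}
$$

where, with $r=-\log(\eta|\omega|)$,

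$$
m_1(\omega)=\frac1{N^2}\int_0^N\frac{2z\,dz}{1+e^{2(z-r)}},\qquad
m_2(\omega)=\frac1{N^2}\int_0^N\frac{z\,dz}{\cosh(z-r)}.
$$

We claim that

$$
m_2^2\le72\,m_1/N^2.\tag{10}
$$

Suppose first that $r\ge1$, and put $\ell=\min(r,N)\ge1$. Integration over $[0,\ell]$ gives $m_1\ge\ell^2/(2N^2)$. On $[0,N]$ we have $z\le\ell+(z-r)^+$, so $m_2\le(\pi\ell+2)/N^2\le6\ell/N^2$. This proves (10) in the first case.

If $r\le1$, then $1/\cosh(z-r)\le2e^{r-z}$ gives $m_2\le2e^r/N^2$. Integration over $[0,1]$ gives $m_1\ge e^{2r-2}/(2N^2)$. Since $8e^2<72$, (10) follows again.

By (10) and Young's inequality, the integrand in (9) is at most

$$
-\tfrac12m_1\|\hat v\|^2+144N^{-2}\|\hat h\|^2.
$$

Since $\int\|\hat h\|^2\le L^2T$, we obtain

$$
F(T)-F(0)\le-\frac12\int_{\mathbb R}m_1\|\hat v\|^2d\omega+\frac{153L^2T}{N^2}.\tag{11}
$$

*Step 4: the displacement.* Let $w(t)=(x(t+2T)-x(t))/(2T)$. All scales used satisfy $\sigma\le T$, so

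$$
\|\hat w\|^2=\frac{\sin^2(T\omega)}{T^2\omega^2}\|\hat v\|^2\le\frac{2\|\hat v\|^2}{1+T^2\omega^2}\le2m_1\|\hat v\|^2.
$$

On $[-T,0]$ we have $w=(x(T)-x(0))/(2T)$. Therefore

$$
\int_{\mathbb R}m_1\|\hat v\|^2d\omega\ge\frac{\|x(T)-x(0)\|^2}{8T}.
$$

Inserting this in (11) proves (5). □

For a run of Algorithm 1, put $t_k=\sum_{i<k}\tau_i$. If $t_k\to\infty$, let $k^+$ be the first index with $t_{k^+}\ge t_k+1$. An *average over the window* $[k,k')$ always uses the weights $\tau_i/(t_{k'}-t_k)$.

**Theorem 2.2 (Convergence of Algorithm 1).** *Let $(u_k)$ and $(\xi_k)$ be bounded. Suppose that there are a constant $C$ and a sequence $\eta_k\downarrow0$ in $(0,1)$ such that*

$$
\tau_k+\varepsilon_k+\sup_{j\ge k}\Big\|\sum_{i=k}^j\tau_i\xi_i\Big\|\le C\eta_k,\tag{12}
$$

$$
\sum_k\tau_k=\infty,\qquad\sum_k\frac{\tau_k}{\log^2\eta_k}<\infty.\tag{13}
$$

*Then the following statements hold.*

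1. *$\mathcal J(u_k)$ converges.*
2. *$\max_{k\le i\le k^+}\|u_i-u_k\|\to0$.*
3. *Every strong accumulation point of $(u_k)$ is critical. If $v_k\in\partial^\circ\mathcal J(u_k)$ for all $k$, it is also Clarke stationary.*

*Proof.* The vectors $g_k,h_k$ are bounded, because $\varphi,\psi$ are bounded on bounded sets. Write

$$
u_{k+1}=u_k-\tau_k(v_k+\xi_k+n_k),\qquad n_k\in N_U(u_{k+1}).\tag{14}
$$

Since $u_k\in U$, we have $\|n_k\|\le\|v_k+\xi_k\|$. Thus $(n_k)$ is bounded, and for every $j$,

$$
(n_k,u_j-u_k)\le(n_k,u_{k+1}-u_k)\le C\tau_k.
$$

On $[t_k,t_{k+1})$ set $g=g_k+n_k$, $h=h_k$, $\Phi=\varphi(u_k)$ and $\Psi=\psi(u_k)$. Let $x(t)=u_0-\int_0^t(g-h)$. If $j,k\ge K$, $t\in[t_k,t_{k+1})$ and $t'\in[t_j,t_{j+1})$, then (12) gives

$$
\|x(t')-x(t)-(u_j-u_k)\|\le C\eta_K.\tag{15}
$$

Consequently there is a constant $L$, independent of $K$, such that

$$
\|g\|,\|h\|\le L\quad\text{and (4) holds on }[t_K,\infty)\text{ for every }\eta\ge\eta_K.\tag{16}
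$$

*Proof of 1.* For $m\ge1$, let $K_m$ be the first index with $\eta_{K_m}\le\exp(-2^{m+1})$. Consider $K_m\le k\le k'\le K_{m+1}$. Put $T=t_{k'}-t_k$ and $\eta=\exp(-2^{m+1})$.

If $T<\exp(-2^m)$, then (6) bounds $\mathcal J(u_{k'})-\mathcal J(u_k)$ by $6L^2\exp(-2^m)$. Otherwise, (5) bounds it by $620L^2T4^{-m}$. For $k\le i<k'$ we have $\log^2\eta_i\le16\cdot4^m$. In both cases, therefore,

$$
\mathcal J(u_{k'})-\mathcal J(u_k)\le C\exp(-2^m)+C\sum_{i=k}^{k'-1}\frac{\tau_i}{\log^2\eta_i}.
$$

Split an arbitrary range of indices at the points $K_m$ and add these inequalities. By (13),

$$
\limsup_{k\to\infty}\ \sup_{k'\ge k}\big(\mathcal J(u_{k'})-\mathcal J(u_k)\big)\le0.
$$

Since $\mathcal J(u_k)$ is bounded, it converges.

*Proof of 2.* Let $k$ be large and $k\le i\le k^+$, so that $T=t_i-t_k\le2$. If $T\le\sqrt{\eta_k}$, then $\|x(t_i)-x(t_k)\|\le2L\sqrt{\eta_k}$. Otherwise (5), with $\eta=\eta_k$, gives

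$$
\|x(t_i)-x(t_k)\|^2\le32\,|\mathcal J(u_k)-\mathcal J(u_i)|+C/\log^2\eta_k.
$$

Both bounds tend to zero uniformly in $i$. Now use (15).

*Proof of 3.* Let $u_k\to\bar u$ along a subsequence. After a further extraction, the averages of $g_i,h_i,n_i$ over $[k,k^+)$ converge weakly to some $\bar g,\bar h,\bar n$. By (14), (12) and statement 2, we have $\bar g-\bar h+\bar n=0$.

The iterates $u_i$ with $k\le i\le k^+$ converge to $\bar u$ uniformly in $i$. Thus, for fixed $z\in H$ and uniformly over the window,

$$
\varphi(z)\ge\varphi(\bar u)+(g_i,z-\bar u)-o(1).
$$

Averaging gives $\bar g\in\partial\varphi(\bar u)$. In the same way, $\bar h\in\partial\psi(\bar u)$ and $\bar n\in N_U(\bar u)$.

Finally, suppose that $v_i\in\partial^\circ\mathcal J(u_i)$. Upper semicontinuity of the Clarke derivative gives $(v_i,d)\le\mathcal J^\circ(\bar u;d)+o(1)$ for each $d\in H$. Hence $\bar g-\bar h\in\partial^\circ\mathcal J(\bar u)$. □

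**Remark 2.3 (Admissible Steps and Noise).** For exact runs with $1>\tau_k\downarrow0$, take $\eta_k=\tau_k$.

Now let $\tau_k=O(1/k)$, $\sum\tau_k=\infty$ and $\varepsilon_k=O(k^{-\kappa})$ for some $\kappa>0$. Let $(\xi_k)$ be a uniformly bounded martingale difference sequence. By Doob's inequality, the supremum in (12) has second moment $O(1/k)$. The Borel–Cantelli lemma along $k=2^m$ shows that it is almost surely $O(k^{-1/4})$. Thus (12) and (13) hold almost surely with $\eta_k=(k+2)^{-\min(\kappa,1/4)}$. Theorem 2.2 therefore applies to the stochastic subgradient method on the event that the iterates are bounded.

**Corollary 2.4 (A Dimension-Free Rate).** *There are absolute constants $C,K_0$ with the following property. Let $K\ge K_0$, $U=H$ and $\mathcal J(u_0)-\inf\mathcal J\le D$, with $D>0$. Consider an exact run with $\|g_k\|,\|h_k\|\le L$ and constant step $\tau=D/(L^2\sqrt K)$. Put $m=\lfloor K^{1/4}\rfloor$. Then some $k\le K-m$ satisfies*

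$$
\Big\|\frac1m\sum_{i=k}^{k+m-1}v_i\Big\|\le\frac{CL}{\log K},\qquad
\max_{k\le i\le k+m}\|u_i-u_k\|\le\frac{2D}{LK^{1/4}}.
$$

*Proof.* The interpolation in the preceding proof satisfies (4) with $\eta=4\tau$. Add (5) over $\lfloor K/m\rfloor$ consecutive windows of $m$ steps. Their total duration is at least $K\tau/2$. Hence the average direction $\bar v$ of one window satisfies

$$
\frac{\|\bar v\|^2}{16}\le\frac{2D}{K\tau}+\frac{620L^2}{\log^2(m/4)}.
$$

The second assertion follows from $\|v_i\|\le2L$. □

If the $v_i$ are Clarke subgradients, this is approximate stationarity in the sense of Goldstein, the notion used in [15, 18].

## 3 Optimal Control of the Obstacle Problem

### 3.1 The Model and Its Stationary Points

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain that is convex or has a $C^{1,1}$ boundary. Let $Av=-\operatorname{div}(\mathbf a\nabla v)+c_0v$, where $\mathbf a$ is symmetric, Lipschitz and uniformly elliptic, and $0\le c_0\in L^\infty(\Omega)$. Let $\alpha>0$, $f,y_d\in L^2(\Omega)$ and $B\in\mathcal L(H,L^2(\Omega))$, with $H$ and $U$ as in Section 2. These are our only assumptions on (1).

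We write $(\cdot,\cdot)$ for the inner products of $H$ and $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ with $H_0^1(\Omega)$.

We use the following standard facts [17, 23]. Each $u\in H$ determines a unique pair $(y,\lambda)=(y(u),\lambda(u))$ satisfying the state system in (1). Moreover,

$$
y\in H^2(\Omega)\cap H_0^1(\Omega)\subset C(\overline\Omega),\qquad0\le\lambda\le|Bu+f|.
$$

The state is increasing in $Bu+f$. The maps $u\mapsto y\in H_0^1(\Omega)$ and $u\mapsto\lambda\in H^{-1}(\Omega)$ are Lipschitz. The inactive set $\mathcal I=\{y>0\}$ is open, and $y\in H_0^1(\mathcal I)$. We denote the strongly active set by $\mathcal A^+=\{\lambda>0\}$ and the reduced objective by

$$
\mathcal J(u)=\tfrac12\|y(u)-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|^2.
$$

**Definition 3.1 (C-Stationarity).** *A control $u\in U$ is C-stationary if there is $p\in H_0^1(\Omega)$ such that, with $\mu=Ap+y-y_d$,*

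$$
\begin{gathered}
u=P_U(B^*p/\alpha),\qquad p=0\ \text{a.e. on }\mathcal A^+,\\
\langle\mu,w\rangle=0\quad\forall w\in H_0^1(\mathcal I),\qquad\langle\mu,p\rangle\le0.
\end{gathered}\tag{17}
$$

For $U=H$, this is [14, Definition 3.13] with test functions that vanish quasi-everywhere, rather than almost everywhere, on the active set. It implies the $\mathcal E$-almost-C-stationarity of [14, Definition 3.17]: take $\{0<y<t\}$, with $t$ small, as the exceptional set. Some authors impose a localized version of the last inequality in (17); see [11] for a comparison. We do not claim that version.

We measure the violation of (17) by

$$
\operatorname{res}(u,p)=\|u-P_U(B^*p/\alpha)\|+(|p|,\lambda)+\sup_{\|\zeta\|_{W^{1,\infty}}\le1}\langle\mu,\zeta y\rangle+\langle\mu,p\rangle^+.
$$

**Lemma 3.2 (Properties of the Residual).** *We have $\operatorname{res}(u,p)=0$ if and only if (17) holds. If $u_k\to u$ in $H$ and $p_k\rightharpoonup p$ in $H_0^1(\Omega)$, then $\operatorname{res}(u,p)\le\liminf_k\operatorname{res}(u_k,p_k)$.*

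*Proof.* The functions $\zeta y$ belong to $H_0^1(\mathcal I)$. Conversely, let $w\in C_c^\infty(\mathcal I)$. Mollifications $\zeta_j$ of $w/y$ converge uniformly and in $H^1$, so $\zeta_jy\to w$ in $H_0^1(\Omega)$. This proves the first assertion.

For the second, note that $B^*p_k\to B^*p$, $|p_k|\rightharpoonup|p|$ in $H_0^1$, and $\lambda_k\to\lambda$ in $H^{-1}$. Thus the first two terms converge. For each $\zeta$ we have $\langle\mu_k,\zeta y_k\rangle\to\langle\mu,\zeta y\rangle$. Finally, $p\mapsto\langle Ap,p\rangle$ is weakly lower semicontinuous. □

### 3.2 Adjoint States as Subgradients

Fix $u$. For $b\in L^2(\Omega)$, define $q=Gb$ by one of the two adjoint equations used in [14]:

$$
q\in H_0^1(\mathcal I),\qquad\langle Aq,w\rangle=(b,w)\quad\forall w\in H_0^1(\mathcal I),\tag{18}
$$

$$
q\in H_0^1(\Omega),\qquad Aq+\gamma\chi_{\mathcal A^+}q=b,\qquad\gamma\ge1.\tag{19}
$$

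When (18) is used, we read $\gamma^{-1/2}$ as zero in the estimates below.

**Lemma 3.3 (Adjoint Estimates).** *For either equation, the following hold with a constant $C$ independent of $u$, $b$ and $\gamma$.*

1. *$\langle Aq,q\rangle\le(b,q)$ and $\|q\|_{H_0^1}\le C\|b\|_{L^2}$.*
2. *$\langle Aq,\zeta y\rangle=(b,\zeta y)$ for all $\zeta\in W^{1,\infty}(\Omega)$.*
3. *$(|q|,\lambda)\le C\gamma^{-1/2}\|b\|_{L^2}\|\lambda\|_{L^2}$.*
4. *If $b\ge0$, then $q\ge0$, and for every $u'\in H$,*
$$
(b,y(u')-y(u))\ge(B^*q,u'-u)-(q,\lambda).
$$

*Proof.* Testing with $q$ gives statement 1. For (19), it also gives $\gamma\|\chi_{\mathcal A^+}q\|_{L^2}^2\le C\|b\|_{L^2}^2$, and hence statement 3. For (18), $q\lambda=0$ almost everywhere. Statement 2 holds because $\zeta y\in H_0^1(\mathcal I)$ and $\chi_{\mathcal A^+}y=0$.

Let $b\ge0$. Testing with $q^-$ gives $q\ge0$. Let $(y',\lambda')$ belong to $u'$. For (19),

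$$
\begin{aligned}
(b,y'-y)&=(q,B(u'-u)+\lambda'-\lambda)+\gamma(\chi_{\mathcal A^+}q,y')\\
&\ge(B^*q,u'-u)-(q,\lambda).
\end{aligned}
$$

For (18), put $d=GB(u'-u)$ and $z=y'-y-d$. Since $0\le z^-\le y+|d|\in H_0^1(\mathcal I)$, we have $z^-\in H_0^1(\mathcal I)$. Therefore

$$
-\langle Az^-,z^-\rangle=\langle Az,z^-\rangle=(\lambda',z^-)\ge0.
$$

It follows that

$$
y(u')\ge y(u)+GB(u'-u).\tag{20}
$$

Multiply by $b$, integrate, and use the symmetry of $G$. □

**Proposition 3.4 (DC Structure).** *We have $\mathcal J=\varphi-\psi$, where*

$$
\varphi(u)=\tfrac\alpha2\|u\|^2+\tfrac12\|y(u)+y_d^-\|_{L^2}^2+\tfrac12\|y_d^+\|_{L^2}^2,\qquad\psi(u)=(y_d^+,y(u)).
$$

*Both functions are convex and bounded on bounded sets. For some $\varepsilon\le C\gamma^{-1/2}(1+\|u\|)^2$,*

$$
g:=\alpha u+B^*G(y+y_d^-)\in\partial_\varepsilon\varphi(u),\qquad h:=B^*Gy_d^+\in\partial_\varepsilon\psi(u).
$$

*Moreover, $g-h=\alpha u-B^*p$, where $p=G(y_d-y)$.*

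*Proof.* The decomposition follows by expanding the square, and the boundedness from the Lipschitz continuity of the state. Bound the two nonconstant squares in $\varphi$ from below by their tangents. Then apply statements 3 and 4 of Lemma 3.3 with $b=y+y_d^-\ge0$. For $\psi$, use $b=y_d^+$. This proves the inclusions.

With (18) we have $\varepsilon=0$. Thus each function has a subgradient at every point and is convex. □

### 3.3 An Iteration without Line Search

**Algorithm 2** Adjoint Iteration for MPECs

**Input:** $u_0\in U$; steps $\tau_k>0$; $\kappa>0$. For $k=0,1,\dots$:

1. Compute $(y_k,\lambda_k)=(y(u_k),\lambda(u_k))$.
2. With $b=y_d-y_k$, compute $p_k$ either from (18), or from (19) with $\gamma_k\ge(k+1)^\kappa$.
3. Set $u_{k+1}=P_U\big(u_k-\tau_k(\alpha u_k-B^*p_k)\big)$.

The choice in Step 2 is arbitrary and may change with $k$. No test for strict complementarity is required, and every iterate is feasible for (1). Iteration (2) is the case $U=H$, $\tau_k=1/(\alpha(k+1))$.

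**Lemma 3.5 (Boundedness and Averaged Adjoints).** *If $\tau_k\to0$, then $(u_k)$ is bounded in $H$ and $(p_k)$ is bounded in $H_0^1(\Omega)$. Moreover, there is $C$ such that, for all $k<k'$, the average $\bar p$ of the $p_i$ over $[k,k')$ satisfies*

$$
\operatorname{res}(u_k,\bar p)\le C\Big(\frac{\|u_{k'}-u_k\|}{t_{k'}-t_k}+\sqrt\delta+(k+1)^{-\kappa/2}\Big),\tag{21}
$$

*where $\delta=\max_{k\le i\le k'}\|u_i-u_k\|$.*

*Proof.* Put $r_k=\|u_k-u_0\|$ and use the notation of Proposition 3.4. We have $\|h_k\|\le C$, $\|v_k\|\le C(1+r_k)$ and

$$
(g_k,u_k-u_0)\ge\varphi(u_k)-\varphi(u_0)-\varepsilon_k\ge\tfrac\alpha2\|u_k\|^2-C-o(1)(1+r_k)^2.
$$

Thus $(v_k,u_k-u_0)\ge\frac\alpha4r_k^2-C$ for large $k$. Since $P_U$ is nonexpansive and $\tau_k\to0$, we eventually have

$$
r_{k+1}^2\le(1-\alpha\tau_k/4)\,r_k^2+C\tau_k.
$$

This bounds $(u_k)$, and Lemma 3.3 then bounds $(p_k)$.

Let $z=P_U(B^*\bar p/\alpha)$ and $\bar v=(u_k-u_{k'})/(t_{k'}-t_k)$. By (14), $\bar v$ is the average of $\alpha u_i-B^*p_i+n_i$. Also, $(n_i,z-u_k)\le(n_i,u_{i+1}-u_k)\le C\delta$. Hence

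$$
(\alpha u_k-B^*\bar p,z-u_k)\ge-(\|\bar v\|+\alpha\delta)\|z-u_k\|-C\delta.
$$

Adding the projection inequality $(\alpha z-B^*\bar p,u_k-z)\ge0$ gives

$$
\alpha\|z-u_k\|^2\le(\|\bar v\|+\alpha\delta)\|z-u_k\|+C\delta.
$$

As $\delta$ is bounded, this controls the first term of the residual.

For the remaining terms, put $\mu_i=Ap_i+y_i-y_d$. Lemma 3.3 gives

$$
(|p_i|,\lambda_i)\le C(k+1)^{-\kappa/2},\qquad\langle\mu_i,\zeta y_i\rangle=0,\qquad\langle\mu_i,p_i\rangle\le0.
$$

Replacing $(y_i,\lambda_i)$ by $(y_k,\lambda_k)$, also in $\mu_i$, changes each expression by at most $C\delta$, uniformly for $\|\zeta\|_{W^{1,\infty}}\le1$. For fixed $(y_k,\lambda_k)$, each expression is convex in $p_i$. Averaging therefore proves (21). □

**Theorem 3.6 (Convergence of Algorithm 2).** *Consider (1) under the assumptions of Section 3.1, with any $u_0\in U$.*

1. *Suppose that $\tau_k=O(1/k)$ and $\sum\tau_k=\infty$. Then $\mathcal J(u_k)$ converges, $(u_k)$ is relatively compact in $H$, and every accumulation point is C-stationary. The averages $\bar p_k$ over $[k,k^+)$ satisfy $\operatorname{res}(u_k,\bar p_k)\to0$.*
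2. *If, in addition, $H=L^2(\Omega)$, $B=\mathrm{Id}$ and (18) is always used, then every accumulation point is also Clarke stationary.*
3. *Suppose instead that $\tau_k=\tau_0(k+1)^{-\beta}$ with $0<\beta<1$. Then, for all large $K$, some window $[k,k')\subset[K,2K)$ has an average $\bar p$ with $\operatorname{res}(u_k,\bar p)\le C/\log K$, where $C$ is independent of $K$.*

*Proof.* By Proposition 3.4 and Lemma 3.5, Algorithm 2 is a bounded run of Algorithm 1 with $\xi_k=0$ and $\varepsilon_k=O(k^{-\kappa/2})$.

*Proof of 1.* Theorem 2.2 applies with $\eta_k=(k+2)^{-\min(1,\kappa/2)}$, because $\sum_{k\ge2}1/(k\log^2k)<\infty$. Thus the values converge, and (21) gives $\operatorname{res}(u_k,\bar p_k)\to0$. In particular,

$$
u_k-P_U(B^*\bar p_k/\alpha)\to0.
$$

The sequence $(\bar p_k)$ is bounded in $H_0^1(\Omega)$, hence relatively compact in $L^2(\Omega)$. Therefore $(u_k)$ is relatively compact. Along any convergent subsequence of $(u_k)$, extract a weak limit of $\bar p_k$ and apply Lemma 3.2.

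*Proof of 2.* By Theorem 2.2, it suffices to show that $\alpha u-p\in\partial^\circ\mathcal J(u)$ when $p$ comes from (18). We use approximation from below, as in Rauls and Ulbrich [21].

A Lipschitz map from a separable Banach space to a Hilbert space is Gâteaux differentiable on a dense set [1]. Hence there are $z_j\in C(\overline\Omega)$ with $0\le z_j\le1/j$ such that the state is Gâteaux differentiable at $u-z_j$ along $C(\overline\Omega)$. By density and Lipschitz continuity, it is Gâteaux differentiable there along $L^2(\Omega)$.

Applying (20) to opposite directions shows that the derivative is the operator $G_j$ defined by (18) at $u-z_j$. The states $y(u-z_j)\le y(u)$ converge uniformly to $y(u)$, since they are bounded in $H^2(\Omega)$ and converge in $H_0^1(\Omega)$. Their inactive sets thus lie in $\mathcal I$ and eventually contain each compact subset of $\mathcal I$.

By Céa's lemma, $G_jb\to Gb$ for every $b$. Hence $\nabla\mathcal J(u-z_j)\to\alpha u-p$. The graph of $\partial^\circ\mathcal J$ is closed, which proves the claim.

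*Proof of 3.* Put $\nu=\min(\beta,\kappa/2)$. Statement (16) used only boundedness and (12), so it holds with $\eta=K^{-\nu}$. Divide $[K,2K)$ into consecutive windows of duration between $K^{-\nu/2}$ and $2K^{-\nu/2}$, discarding a shorter remainder. Their total duration is at least $cK^{1-\beta}$.

Add (5) over these windows. Since $\mathcal J(u_k)$ is bounded, one window satisfies

$$
\frac{\|u_{k'}-u_k\|^2}{(t_{k'}-t_k)^2}\le CK^{\beta-1}+\frac C{\log^2K}.
$$

For this window $\delta\le CK^{-\nu/2}$. The assertion follows from (21). □

## 4 Counterexamples and Sharpness

### 4.1 The Line Search Can Jam

Under strict complementarity, Algorithms 1 and 3 of [14] with $Q=\mathrm{Id}$ reduce to gradient descent with Armijo backtracking. Given $\bar\tau>0$ and $c,\nu\in(0,1)$, the accepted step is the largest $\tau\in\{\bar\tau c^j:j\ge0\}$ such that

$$
\mathcal J(u-\tau\nabla\mathcal J(u))\le\mathcal J(u)-\nu\tau\|\nabla\mathcal J(u)\|^2.\tag{22}
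$$

Zigzagging at a kink is a known failure of line search methods [2, 26]. We show that it occurs in (1), so the step size hypothesis in [14, Theorem 3.19] cannot be omitted.

**Proposition 4.1 (Failure of the Armijo Rule).** *Fix $\bar\tau>0$ and $c,\nu\in(0,1)$. Let $\Omega=(-1,1)$, $A=-d^2/dx^2$, $\alpha=1$, $U=H=L^2(\Omega)$ and $B=\mathrm{Id}$. There are Lipschitz data $f,y_d$ for which $\mathcal J$ is strongly convex, and an open ball in $C[-1,1]$, with the following property. From every starting point in the ball outside a meagre set, all Armijo iterates satisfy strict complementarity, and they converge to a point that is not C-stationary.*

*Proof.* Put $\Gamma=(1-|x|)/2$ and $\bar y=x^2(1-x^2)$. For a small $\sigma>0$, define

$$
\bar u=-\tfrac12(1-x^2)+\tfrac12\Gamma+\sigma x(1-x^2),\qquad f=12x^2-2-\bar u,\qquad y_d=\bar y-1.
$$

Then $y(\bar u)=\bar y$. Since $y_d\le0$, we have $\psi=0$, and the proof of Proposition 3.4 shows that $\mathcal J$ is strongly convex. We work in the ball $\|u-\bar u\|_\infty<R$ of $C[-1,1]$. Below, $o(1)$ refers to $\sigma,R\to0$.

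*The gradient.* By the implicit function theorem, the equations

$$
\int_{-1}^{l}(1+x)(f+u)\,dx=0,\qquad\int_r^1(1-x)(f+u)\,dx=0
$$

define $C^1$ functions $l(u),r(u)$ that vanish at $\bar u$. Their difference $\rho=l-r$ satisfies $\rho'(\bar u)d=(\Gamma,d)$.

For small $R$, the state is $C^1$-close to $\bar y$. Contact in $\Omega$ can therefore occur only near $0$, where $f+u<0$ and the state is convex. The contact set is thus empty or an interval, and the conditions $y=y'=0$ at its endpoints give the two equations above. Conversely, if $l\le r$, integrating the state equation outward from $[l,r]$ produces the solution. So the contact set is empty for $\rho>0$ and equals $[l,r]$ for $\rho\le0$.

For $\rho(u)\ne0$, strict complementarity holds, and $\nabla\mathcal J(u)=u+G(y-y_d)$ with $G$ from (18); see [20]. The explicit Green functions of intervals show that this gradient is locally Lipschitz in the supremum norm on $\{\rho\ne0\}$, with a uniform constant. As $R\to0$, $G(y-y_d)$ tends to $(1-x^2)/2$ on $\{\rho>0\}$ and to $(1-x^2)/2-\Gamma$ on $\{\rho<0\}$. Hence

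$$
\nabla\mathcal J(u)=\tfrac12\operatorname{sign}(\rho(u))\,\Gamma+o(1).
$$

*One step.* Put $k_0=\|\Gamma\|_{L^2}^2/4$. Let $\|u-\bar u\|_\infty\le R/2$, with $|\rho(u)|>0$ sufficiently small. Along $u-t\nabla\mathcal J(u)$, the function $\rho$ moves towards zero and through it with speed $2k_0+o(1)$. It vanishes at $t_*=|\rho(u)|/(2k_0+o(1))$. On $[0,2t_*]$, the slope of $\mathcal J$ is $-k_0+o(1)$ before $t_*$ and $k_0+o(1)$ afterwards.

Fix $\omega\in(2/(1+\nu),2)$. For small $\sigma,R$, inequality (22) holds at $t_*$ and fails at $\omega t_*$. By convexity, the steps satisfying (22) form an interval starting at zero. Once $t_*\le\bar\tau$, the accepted step therefore lies in $[ct_*,\omega t_*]$. The next iterate $u^+$ satisfies

$$
|\rho(u^+)|\le\big(\max(1-c,\omega-1)+o(1)\big)|\rho(u)|,\qquad\|u^+-u\|_\infty\le C|\rho(u)|.
$$

The first factor is less than one. Thus iterates that start close enough to $\bar u$ remain in the ball of radius $R/2$ and converge, unless one of them lands on $\{\rho=0\}$.

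*Exceptional starting points.* After shrinking the starting ball, all accepted steps are so small that $u\mapsto u-\tau\nabla\mathcal J(u)$ is a local homeomorphism on $\{\rho\ne0\}$. There are countably many finite sequences of possible steps, and $\{\rho=0\}$ is nowhere dense. The exceptional starting points therefore form a meagre set.

*Nonstationarity.* Take $0\le\zeta\in C_c^\infty(1/2,1)$, $\zeta\ne0$. At a C-stationary point in the ball, (17) gives $p=u$ and

$$
-(u,\zeta'')+(y-y_d,\zeta)=0.
$$

At $\bar u$, the left side equals $6\sigma(x,\zeta)>0$. Fixing $\sigma$ first and then $R$, we see that the ball contains no C-stationary point. □

For these data, Algorithm 2 with (18) and harmonic steps converges to the unique minimizer from every starting point, by statements 1 and 2 of Theorem 3.6.

### 4.2 The Logarithm Cannot Be Removed

We return to the abstract problem (3), with $U=H$. The following construction makes the subgradient method climb a Weierstrass-type curve. It is in the spirit of Whitney's arc of critical points [25] and of the examples in [22], but it produces a difference of Lipschitz convex functions.

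Let $a_j>0$, $j\ge0$, satisfy $\sum a_j^{-2}<\infty$ and $\sum2^{-j}a_j^2<\infty$. Let $X:\mathbb R\to\mathbb R$ be strictly increasing and $1$-Lipschitz. In the real Hilbert space $H=\mathbb R\times\ell^2(\mathbb C)\times\ell^2(\mathbb R)$, put $\mathbf e=(1,0,0)$ and

$$
Y(\theta)=\big(2^{-j}a_je^{\mathrm i2^j\theta}\big)_j,\qquad W(\theta)=(X(\theta),Y(\theta),0).
$$

For $\Delta\ge0$, let

$$
\Lambda(\Delta)=\sum_ja_j^2\min(\Delta,2^{1-j}).
$$

Let $\mathcal C=W([0,2\pi+1])$. For $\theta\in[0,1]$, let $\mathcal S_\theta$ be the segment from $W(\theta)$ to $W(\theta+2\pi)$, which is parallel to $\mathbf e$. We consider two kinds of steps.

- A *climb* goes from $u_k=W(\theta_k)\in\mathcal C$ to $u_{k+1}=W(\theta_k+\Delta_k)\in\mathcal C$, where $0\le\Delta_k\le\tau_k$ and $\Lambda(\Delta_k)\le\tau_k$.
- A *slide* goes from $u_k$ to $u_{k+1}=u_k-\tau_k\mathbf e$ within one segment $\mathcal S_\theta$.

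**Lemma 4.2 (Realizing Climbs and Slides).** *Every sequence of climbs and slides is an exact run of Algorithm 1, with $v_k\in\partial^\circ\mathcal J(u_k)$, for some convex $\varphi,\psi$ whose Lipschitz constants are bounded in terms of $\sum a_j^{-2}$. On $\mathcal C$ we have $\mathcal J=(\mathbf e,\cdot)$. Near each point of a segment $\mathcal S_\theta$ other than its endpoints, $\varphi=(\mathbf e,\cdot)$ and $\psi=0$.*

*Proof.* Put $Z(\theta)=(a_j^{-1}e^{\mathrm i2^j\theta})_j$. If $0<|d|\le4$, some $j\ge0$ satisfies $2\le2^j|d|\le4$. Hence

$$
(Z(\theta),Y(\theta+d)-Y(\theta))=-\sum_j2^{-j}(1-\cos2^jd)\le-|d|/4.\tag{23}
$$

For a climb, write $(u_{k+1}-u_k)/\tau_k=(\beta_k,w_k,0)$, where $0\le\beta_k\le1$. The $j$th component of $Y(\theta+d)-Y(\theta)$ has modulus at most $a_j\min(|d|,2^{1-j})$. Therefore

$$
\|w_k\|\le1,\qquad|(w_k,Y(\theta_k+d)-Y(\theta_k))|\le|d|.\tag{24}
$$

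Set $s_k=-1$ if $\theta_k\le4$, and $s_k=1$ otherwise. With the unit vectors $e_k$ of $\ell^2(\mathbb R)$, define

$$
h_k=(3s_k,\ 24Z(\theta_k),\ e_k),\qquad\tilde g_k=h_k-(1+\beta_k,\ w_k,\ 0).
$$

The first components of both vectors have sign $s_k$ and modulus in $[1,5]$. Let $q\in\{h_k,\tilde g_k\}$. By (23) and (24),

$$
(q,z-u_k)\le5|d|+|d|-6|d|-r=-r\tag{25}
$$

whenever $z=W(\theta_k+d)-s_kr\,\mathbf e$ with $|d|\le4$ and $r\ge0$.

Every point $W(\theta)\in\mathcal C$ has this form. If $|\theta-\theta_k|\le4$, take $d=\theta-\theta_k$. Otherwise take $d=\theta+2\pi s_k-\theta_k$. Every point of a segment $\mathcal S_\theta$ also has this form, with $r$ equal to its distance from the lower endpoint if $s_k=-1$, and from the upper endpoint if $s_k=1$.

Taking suprema over all climbs, and reading an empty supremum as zero, set

$$
\varphi(z)=(\mathbf e,z)+\sup_k(\tilde g_k,z-u_k)^+,\qquad\psi(z)=\sup_k(h_k,z-u_k)^+.
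$$

By (25), both suprema vanish on $\mathcal C$ and on the segments. They also vanish near every non-endpoint of a segment. In particular, $\mathbf e$ is a Clarke subgradient at every point of a segment, which accounts for the slides.

For a climb and $\epsilon>0$, only the $k$th terms attain the suprema near $u_k+\epsilon(0,0,e_k)$. There $\mathcal J$ is affine with gradient

$$
\mathbf e+\tilde g_k-h_k=(u_k-u_{k+1})/\tau_k.
$$

Letting $\epsilon\downarrow0$ shows that this vector belongs to $\partial^\circ\mathcal J(u_k)$. □

**Theorem 4.3 (Sharpness of the Step Size Exponent).** *Let $\tau_k\in(0,1/2]$ satisfy $\tau_k\to0$ and*

$$
\sum_k\frac{\tau_k}{|\log\tau_k|^{2+\epsilon}}=\infty\quad\text{for some }\epsilon>0.
$$

*Then there are Lipschitz convex functions $\varphi,\psi$ on a separable Hilbert space and a relatively compact exact run of Algorithm 1, with $U=H$ and $v_k\in\partial^\circ\mathcal J(u_k)$, such that $\mathcal J(u_k)$ does not converge and some accumulation point is not critical.*

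*Proof.* Take $a_j^2=(j+1)^{1+\epsilon}$ and $X=\arctan$. Splitting the sum at $j=\log_2(1/\Delta)$ gives $\Lambda(\Delta)\le C\Delta|\log\Delta|^{2+\epsilon}$ for $0<\Delta\le1/2$. Hence, for a small $c>0$, step $k$ may be a climb with any increment in

$$
\big[0,\ c\tau_k/|\log\tau_k|^{2+\epsilon}\big].
$$

These upper bounds have infinite sum. The lengths of the segments $\mathcal S_\theta$ fill a nondegenerate compact interval $I\subset(0,\infty)$.

Start from $u_0=W(0)$. Suppose that $u_k=W(\theta)$ with $\theta\in[0,1]$. Choose $K>k$ so large that the upper bounds for steps $k,\dots,K-1$ add up to at least $2\pi+1$, and $\tau_i<|I|$ for all $i\ge K$. Then $t_{K'}-t_K\in I$ for some $K'>K$. This number is the length of some segment $\mathcal S_{\theta'}$. Climb to $u_K=W(\theta'+2\pi)$, slide to $u_{K'}=W(\theta')$, and repeat.

Apply Lemma 4.2. The iterates lie in the compact union of $\mathcal C$ and the segments. The values are infinitely often at most $\arctan1$ and infinitely often at least $\arctan2\pi$. Since $\tau_k\to0$, the midpoint of some segment is an accumulation point. There $\partial\varphi-\partial\psi=\{\mathbf e\}$, so it is not critical. □

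Thus, for steps of order $(\log k)^b/k$, the conclusions of Theorem 2.2 hold for all bounded exact runs if $-1\le b<1$, and can fail if $b>1$. They can also fail for steps of order $k^{-\beta}$, for every $\beta\in(0,1)$.

**Proposition 4.4 (Sharpness of the Inequality and the Rate).** *There are absolute constants $c,C>0$ with the following property. For every $K\ge2$ and $\tau>0$, each of the following occurs for some $C$-Lipschitz convex $\varphi,\psi$ and some unconstrained exact run of $K$ steps with $\tau_k=\tau$ and Clarke subgradients as directions.*

1. *$\mathcal J(u_K)-\mathcal J(u_0)\ge cK\tau/\log^2K$.*
2. *$\mathcal J(u_0)-\inf\mathcal J\le1$, and every convex combination of Clarke subgradients at points within distance $c$ of the iterates has norm at least $c/\log K$.*

*Proof.* Suppose first that $\tau=1/K$. Put $M=\max(M_0,\lceil\log_2K\rceil)$, where $M_0$ is a large absolute integer. Take $X(\theta)=\theta$ and $a_j^2=\max(M,(j+1)^2/M)$. Then $\sum a_j^{-2}\le2$. Splitting the sum at $j=2M$ gives

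$$
\Lambda(\Delta)\le8M^2\Delta+CM4^{-M}\le8M^2\Delta+\tau/2.
$$

Starting from $W(0)$, we may therefore climb $K$ times with $\Delta=\tau/(20M^2)$. Lemma 4.2 yields

$$
\mathcal J(u_k)-\mathcal J(u_0)=\frac{k\tau}{20M^2}.\tag{26}
$$

For general $\tau$, put $T=K\tau$ and replace $\mathcal J$ by $T\mathcal J(\cdot/T)$. This preserves the Lipschitz constants and (26), and proves statement 1.

For statement 2, adjoin a real coordinate $s$ and add $s/(\sqrt{20}M)$ to $\varphi$. By (26), the new objective is constant along the corresponding run. Each of its Clarke subgradients has $s$-component $1/(\sqrt{20}M)$.

Finally, replace the objective by its maximum with $\mathcal J(u_0)-1$. This amounts to replacing $\varphi$ by $\max(\varphi,\psi+\mathcal J(u_0)-1)$. It changes nothing within an absolute distance $c$ of the iterates. □

### 4.3 Conclusions and Outlook

The adjoint directions of [14] suffice to compute C-stationary points of (1) for all data of Section 3.1, provided that harmonic steps replace the line search. The reason is general. On a DC function with Lipschitz parts, a subgradient method can ascend only at a rate of order $1/\log^2$ of the number of steps, and harmonic steps make the total ascent finite.

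The results have definite limits. We prove convergence of the values and stationarity of all accumulation points, but neither convergence of the whole sequence of controls nor strong stationarity. The lower bounds of Section 4.2 concern the abstract class (3). Whether the obstacle problem itself permits larger steps, or a polynomial rate for Algorithm 2, remains open.

## References

[1] Aronszajn, N. Differentiability of Lipschitzian mappings between Banach spaces. *Studia Math. 57* (1976), 147–190.

[2] Asl, A., and Overton, M. L. Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optim. Methods Softw. 35* (2020), 223–242.

[3] Benaïm, M., Hofbauer, J., and Sorin, S. Stochastic approximations and differential inclusions. *SIAM J. Control Optim. 44* (2005), 328–348.

[4] Bolte, J., and Pauwels, E. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program. 188* (2021), 19–51.

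[5] Bolte, J., Pauwels, E., and Ríos-Zertuche, R. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. *J. Eur. Math. Soc. 26* (2024).

[6] Christof, C., De los Reyes, J. C., and Meyer, C. A nonsmooth trust-region method for locally Lipschitz functions with application to optimization problems constrained by variational inequalities. *SIAM J. Optim. 30* (2020), 2163–2196.

[7] Clarke, F. H. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[8] Davis, D., and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim. 29* (2019), 207–239.

[9] Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J. D. Stochastic subgradient method converges on tame functions. *Found. Comput. Math. 20* (2020), 119–154.

[10] Ermoliev, Yu. M., and Norkin, V. I. Stochastic generalized gradient method for nonconvex nonsmooth stochastic optimization. *Cybernet. Systems Anal. 34* (1998), 196–215.

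[11] Harder, F., and Wachsmuth, G. Comparison of optimality systems for the optimal control of the obstacle problem. *GAMM-Mitt. 40* (2018), 312–338.

[12] Hertlein, L., and Ulbrich, M. An inexact bundle algorithm for nonconvex nonsmooth minimization in Hilbert space. *SIAM J. Control Optim. 57* (2019), 3137–3165.

[13] Hintermüller, M., and Kopacka, I. A smooth penalty approach and a nonlinear multigrid algorithm for elliptic MPECs. *Comput. Optim. Appl. 50* (2011), 111–145.

[14] Hintermüller, M., and Surowiec, T. A bundle-free implicit programming approach for a class of MPECs in function space. Preprint. Published, with "elliptic MPECs" in the title, in *Math. Program. 160* (2016), 271–305. Our numbering refers to the preprint.

[15] Jordan, M. I., Kornowski, G., Lin, T., Shamir, O., and Zampetakis, M. Deterministic nonsmooth nonconvex optimization. In *Conference on Learning Theory* (2023).

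[16] Khanh, P. D., Khoa, V. V. H., Mordukhovich, B. S., Tran, D. B., and Vo, N. V. Inexact DC algorithms in Hilbert spaces with applications to PDE-constrained optimization. arXiv:2601.06622 (2026).

[17] Kinderlehrer, D., and Stampacchia, G. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, New York, 1980.

[18] Kong, S., and Lewis, A. S. The cost of nonconvexity in deterministic nonsmooth optimization. *Math. Oper. Res. 49* (2024).

[19] Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim. 26* (2016), 57–95.

[20] Mignot, F. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal. 22* (1976), 130–185.

[21] Rauls, A.-T., and Ulbrich, S. Computation of a Bouligand generalized derivative for the solution operator of the obstacle problem. *SIAM J. Control Optim. 57* (2019), 3223–3248.

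[22] Ríos-Zertuche, R. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. *Math. Oper. Res. 47* (2022).

[23] Rodrigues, J.-F. *Obstacle Problems in Mathematical Physics*. North-Holland, Amsterdam, 1987.

[24] Schiela, A., and Wachsmuth, D. Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. *ESAIM Math. Model. Numer. Anal. 47* (2013), 771–787.

[25] Whitney, H. A function not constant on a connected set of critical points. *Duke Math. J. 1* (1935), 514–517.

[26] Wolfe, P. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Programming Stud. 3* (1975), 145–173.

[27] Zames, G., and Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control 6* (1968), 89–108.
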